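# THE DIMENSION-FREE DAMPING THRESHOLD OF THE NEWTON-MIN METHOD FOR STRONGLY MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much damping makes the semismooth Newton method for $\min\{x,F(x)\}=0$ globally convergent when no other search direction is allowed. The map $F$ is strongly monotone with modulus $1/\kappa$ and scaled to have Lipschitz constant one; its Jacobian need not be symmetric. For affine $F$, every constant stepsize below $(37\kappa)^{-250\kappa}$ gives global R-linear convergence at a rate independent of the dimension. The same holds for nonlinear $F$ with a Lipschitz Jacobian, with an additional factor in the stepsize bound. The order $\kappa^{-\Theta(\kappa)}$ is sharp: for $\kappa\ge 2^{17}$, every constant stepsize between $(\kappa/2^{17})^{-\kappa/3}$ and one produces an attracting cycle on some linear problem with an orthogonal matrix and $O(\kappa\log\kappa)$ variables. On linear problems, the Newton direction of the Fischer function admits stepsizes of order $\kappa^{-2}$, so the two directions are exponentially separated.

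**Key Words:** Complementarity problem, semismooth Newton method, Newton-min method, damping, global convergence, large-scale problem.

**AMS Subject Classification:** 90C33, 49M15, 65K15.

## 1 Introduction

This paper is concerned with the global behaviour of Newton's method for the complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0, \tag{NCP}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. The two standard reformulations of this problem are $\Phi_P(x)=0$ and $\Phi_F(x)=0$, where

$$\Phi_P(x)_i:=\min\{x_i,F_i(x)\},\qquad \Phi_F(x)_i:=\varphi_F(x_i,F_i(x)),$$

and $\varphi_F(a,b):=\sqrt{a^2+b^2}-a-b$ is the Fischer function [12].

De Luca, Facchinei and Kanzow [7] compared the corresponding Newton directions, which they call the *Pang-Qi* and the *Fischer-Qi* direction. The first, also known as the Newton-min or primal-dual active set direction [16], requires only a reduced linear system and gives finite termination near regular solutions of linear problems [13]. The second is a descent direction for the smooth merit function $\Psi_F:=\frac12\|\Phi_F\|^2$. In [7, Section 4.7] this is identified as its one advantage, and the Pang-Qi direction is replaced by a gradient step whenever it fails the acceptance tests.

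This leaves open how large that advantage is. Can damping alone make the Pang-Qi direction globally convergent, at a rate which does not deteriorate with the size of the problem? If so, how much damping is needed?

The undamped method may cycle on $P$-matrix problems [4], and even on symmetric positive definite ones [6]. The globalizations in [18, 20, 9] replace the linear system by a harder subproblem. For the Harker-Pang line search, a lower bound on the number of iterations which is linear in $n$ is proved in [8]. Other schemes combine Newton steps with a first-order or fixed-point method [1, 14]; the line search in [14] that uses Newton directions only is presented as a heuristic. For minimization problems there are dimension-free rates with regularized [2] or damped [10] Newton steps, and for convex quadratic programs the forward-backward envelope is a smooth merit function for the suitably scaled Pang-Qi direction [19]. These results rely on an objective function, which does not exist when $F'$ is nonsymmetric.

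We answer both questions for strongly monotone problems. Consider affine maps $F(x)=Mx+q$ with $\|M\|\le1$ and $h^TMh\ge\|h\|^2/\kappa$ for all $h$. Let $\alpha^*(\kappa)$ be the supremum of the constant stepsizes in $(0,1]$ with which the Pang-Qi direction gives convergence for all such maps, in every dimension and from every starting point. Our main result is that, for $\kappa\ge2^{17}$,

$$(37\kappa)^{-250\kappa}\ \le\ \alpha^*(\kappa)\ \le\ (\kappa/2^{17})^{-\kappa/3}. \tag{1}$$

Thus $\log(1/\alpha^*(\kappa))$ has exact order $\kappa\log\kappa$.

The left inequality comes with a dimension-free linear rate. It extends to variable stepsizes and, with an additional factor, to nonlinear maps with a Lipschitz Jacobian. The right inequality also limits what any smooth merit function can achieve. On our examples, a function for which the Pang-Qi direction satisfies a sufficient descent condition must be exponentially ill-conditioned, even if it is designed for that one problem. For the Fischer-Qi direction, stepsizes of order $\kappa^{-2}$ suffice. We also show that the gap is caused by the rule that selects the active set: reduced Newton systems with a determinantal random active set admit stepsizes of order $\kappa^{-3}$.

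Both bounds in (1) reflect one mechanism. When a component of $x-F(x)$ changes sign, slow oscillations of the Newton direction are converted into faster ones. Strong monotonicity absorbs a fraction of order $1/\kappa$ of their energy on each time scale. Whatever reaches the scale of a single step can regenerate the residual. About $\kappa\log\kappa$ scales are needed to make this remainder harmless.

Section 2 contains some basic estimates. Convergence is proved in Section 3, and the cycles are constructed in Section 4. Section 5 compares the directions, and Section 6 discusses the scope of the results.

Regarding notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The absolute value $|z|$ and the product $s\circ v$ of vectors are taken componentwise. For $\sigma\subseteq\{1,\dots,n\}$, the complement is $\bar\sigma$, and $M_{\sigma\sigma}$ is the corresponding principal submatrix. The empty matrix has determinant one.

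## 2 Preliminaries

### 2.1 The Problem Class

For $\kappa\ge1$ and $\Lambda\ge0$, let $\mathcal F(\kappa,\Lambda)$ be the class of $C^1$-maps $F:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, such that

$$\|F'(x)\|\le1,\qquad h^TF'(x)h\ge\|h\|^2/\kappa,\qquad \|F'(x)-F'(y)\|\le\Lambda\|x-y\|$$

for all $x,y,h$. The first condition is a normalization, obtained by dividing $F$ by its Lipschitz constant before forming $\Phi_P$. The affine members form the class $\mathcal F(\kappa,0)$.

For $F\in\mathcal F(\kappa,\Lambda)$, problem (NCP) has a unique solution $x^*$ [11]. The vectors $x-\Phi_P(x)$ and $F(x)-\Phi_P(x)$ are nonnegative and complementary, so

$$(x-\Phi_P(x)-x^*)^T(F(x)-\Phi_P(x)-F(x^*))\le0 .$$

Expanding this product gives the familiar error bound

$$\|x-x^*\|\le2\kappa\|\Phi_P(x)\|. \tag{2}$$

**Lemma 2.1** *Let $\|M\|\le1$ and $h^TMh\ge\|h\|^2/\kappa$ for all $h$. Then:*

*(a) $\|(I-M)h\|^2\le(1-1/\kappa)\|(I+M)h\|^2$ for all $h$.*

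*(b) If $\Theta$ is diagonal with entries in $[0,1]$, then $H:=I-\Theta+\Theta M$ is nonsingular and $\|H^{-1}\|\le2\kappa$.*

**Proof.** (a) We have $\|(I+M)h\|^2-\|(I-M)h\|^2=4h^TMh\ge\|(I+M)h\|^2/\kappa$.

(b) Put $g:=Hh$ and $v:=h-Mh$. Then $h-g=\Theta v$ and $Mh-g=-(I-\Theta)v$, so $(h-g)^T(Mh-g)\le0$. Hence $\|h\|^2/\kappa\le g^T(h+Mh)\le2\|g\|\|h\|$. $\square$

### 2.2 The Pang-Qi Direction

For an index set $\sigma$, let $d^\sigma(x)$ be the solution of

$$(F(x)+F'(x)d)_\sigma=0,\qquad (x+d)_{\bar\sigma}=0. \tag{3}$$

Only a system with the matrix $F'(x)_{\sigma\sigma}$ has to be solved. Let $g^\sigma(x)$ be the vector which equals $F(x)$ on $\sigma$ and $x$ on $\bar\sigma$. For $F\in\mathcal F(\kappa,\Lambda)$, Lemma 2.1 (b) shows that $d^\sigma(x)$ is well defined and

$$\|d^\sigma(x)\|\le2\kappa\|g^\sigma(x)\|. \tag{4}$$

We call $\sigma$ *admissible* at $x$ if

$$\{i\mid x_i>F_i(x)\}\subseteq\sigma\subseteq\{i\mid x_i\ge F_i(x)\}.$$

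In this case $g^\sigma(x)=\Phi_P(x)$, and $d^\sigma(x)$ is called a *Pang-Qi direction*. Every Newton direction obtained from the B-subdifferential of $\Phi_P$ has this form, see [7, Section 4.4].

## 3 Algorithm and Convergence

We study the following method. No termination test is included, since the direction vanishes at the solution.

**Damped Newton-min Method**

0. Choose $x^0\in\mathbb R^n$ and set $k:=0$.
1. Choose any set $\sigma_k$ admissible at $x^k$ and compute $d^k:=d^{\sigma_k}(x^k)$.
2. Choose $\alpha_k\in(0,1]$, set $x^{k+1}:=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 1.

**Theorem 3.1** *Let $F\in\mathcal F(\kappa,\Lambda)$, and suppose that all stepsizes satisfy*

$$\alpha_k\le\bar\alpha:=\frac{(37\kappa)^{-250\kappa}}{1+\Lambda\|\Phi_P(x^0)\|}.$$

*Then, with $t_k:=\alpha_0+\dots+\alpha_{k-1}$,*

$$\|\Phi_P(x^k)\|\le2e^{-t_k/2}\|\Phi_P(x^0)\|\qquad\text{for all }k.$$

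*In particular, $x^k\to x^*$ if $\sum_k\alpha_k=\infty$.*

A single step may increase the residual, however short it is. We therefore show that the errors caused by outdated active sets are small on average over many steps. This is the content of the next lemma. Its last step is the hole-filling argument from elliptic regularity theory [23]. It is also related to the boundedness of $z\mapsto|z|$ in Sobolev spaces of order slightly above one [5], although we do not use that result.

Let $\ell>0$, let $J\ge1$ be an integer, and put $T:=32^J\ell$. For $j=0,\dots,J$, divide $[0,T]$ into consecutive closed intervals of length $32^j\ell$, called the *intervals of level $j$*. Each interval of level $j\ge1$ has 32 *children* of level $j-1$. Writing $f_I$ for the mean of $f$ over $I$, define the seminorm

$$[f]_j:=\Big(\frac1T\sum_{I\text{ of level }j}\int_I\|f-f_I\|^2dt\Big)^{1/2}.$$

**Lemma 3.2** *Let $z:[0,T]\to\mathbb R^n$ be Lipschitz, with derivative $v$ satisfying $\|v\|\le R$. Let $s:[0,T]\to\{-1,1\}^n$ be measurable, and put $u:=s\circ v$ and $e:=|z|'-u$. Assume that, for some $\kappa\ge1$ and $\delta\ge0$:*

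*(i) for all $i$ and $t$ there is a $t'\in[t-\ell,t]\cap[0,T]$ with $s_i(t)z_i(t')\ge0$;*

*(ii) $[v]_j^2\le(1-1/\kappa)[u]_j^2+\delta$ for $j=0,\dots,J$.*

*Then*

$$\frac1T\int_0^T\|e\|^2dt\le92\kappa^2\delta+88\kappa R^2\exp\Big(-\frac{J-1}{23\kappa}\Big).$$

**Proof.** Fix a component $i$, which we suppress from the notation for the moment. Call an interval $I=[a,b]$ *marked* if $z_i$ has a zero in $[a-\ell,b]\cap[0,T]$. Put $\chi_I:=1$ if $I$ is marked and $\chi_I:=0$ otherwise. The parent of a marked interval is marked.

Let $m_I$ be the mean of $v_i$ over $I$, which is the slope of the chord of $z_i$ on $I$. Let $D_I$ be the largest deviation of $z_i$ from this chord, divided by the length $|I|$. With "avg" denoting the average over the intervals of level $j$, set

$$V_j:=[v]_j^2,\qquad X_j:=\sum_i\operatorname{avg}\,\chi_Im_I^2,\qquad \Delta_j:=\sum_i\operatorname{avg}\,D_I^2 .$$

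*Step 1: $V_j$ is controlled by $X_j$.* On an unmarked interval, (i) shows that $s_i$ is constant and equals the sign of $z_i$. There $e_i=0$ almost everywhere, and the mean of $u_i$ is $\pm m_I$. Since $|u|=|v|$, we get $[u]_j^2\le V_j+X_j$. Hence (ii) gives

$$V_j\le(\kappa-1)X_j+\kappa\delta. \tag{5}$$

On marked intervals of level zero we use $|e_i|\le2|v_i|$ and obtain

$$\frac1T\int_0^T\|e\|^2dt\le4(X_0+V_0)\le4\kappa(X_0+\delta). \tag{6}$$

*Step 2: deviations from the chords.* Let $I$ have level $j\ge1$, and let $E_I$ be the average of $(m_{I'}-m_I)^2$ over its children $I'$. By orthogonality, $\sum_i\operatorname{avg}E_I=V_j-V_{j-1}$.

The broken line formed by the chords of the children deviates from the chord on $I$ by at most $\frac12|I|\sqrt{E_I}$. Therefore $D_I\le\frac12\sqrt{E_I}+\frac1{32}\max_{I'}D_{I'}$. Squaring and bounding the maximum by a sum yields

$$\Delta_j\le\tfrac12(V_j-V_{j-1})+\tfrac1{16}\Delta_{j-1}.$$

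In the same way $\Delta_0\le V_0/4$. Summation gives

$$\sum_{j=0}^m\Delta_j\le\tfrac8{15}V_m\qquad(0\le m\le J). \tag{7}$$

*Step 3: counting marked children.* Suppose that $m_I\ne0$. The zeros of $z_i$ in $I$ lie in an interval of length $2D_I|I|/|m_I|$. This interval meets at most $64D_I/|m_I|+2$ children, and these are consecutive. Apart from the first child, a child can be marked only if it or its predecessor contains a zero. So the fraction of marked children is at most $2D_I/|m_I|+1/8$.

Using $m_{I'}^2\le2(m_{I'}-m_I)^2+2m_I^2$, we find

$$\frac1{32}\sum_{I'}\chi_{I'}m_{I'}^2\le2E_I+\chi_I\big(4D_I|m_I|+\tfrac14m_I^2\big)\le2E_I+16D_I^2+\tfrac12\chi_Im_I^2 .$$

This also holds if $m_I=0$. Consequently,

$$X_{j-1}\le\tfrac12X_j+2(V_j-V_{j-1})+16\Delta_j. \tag{8}$$

*Step 4: hole filling.* Put $Y_m:=X_0+\dots+X_{m-1}$. Summing (8) over $j=1,\dots,m$ and using (7), we get

$$Y_m\le X_m+22V_m\qquad(1\le m\le J).$$

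Since $X_J+V_J\le R^2$, this gives $Y_J\le22R^2$. Together with (5), it also gives $Y_m\le22\kappa(X_m+\delta)$. As $Y_{m+1}=Y_m+X_m$, it follows that

$$Y_{m+1}-22\kappa\delta\ge\Big(1+\frac1{22\kappa}\Big)(Y_m-22\kappa\delta).$$

We iterate from $m=1$ to $m=J-1$ and use $\ln(1+\frac1{22\kappa})\ge\frac1{23\kappa}$. This yields

$$X_0=Y_1\le22\kappa\delta+22R^2\exp\Big(-\frac{J-1}{23\kappa}\Big).$$

The assertion now follows from (6). $\square$

**Proof of Theorem 3.1.** The estimate for $x^k$ does not involve later stepsizes, so we may assume that $t_k\to\infty$. Put

$$J:=1+\lceil69\kappa\ln(37\kappa)\rceil,\qquad T:=32^J\bar\alpha,\qquad \varepsilon:=16\kappa^2T\,(1+\Lambda\|\Phi_P(x^0)\|).$$

Since $32^J\le1024(37\kappa)^{240\kappa}$, we have $\varepsilon\le(37\kappa)^{-3}$. Moreover, $6\kappa\bar\alpha\le T/100$.

For $t\in[t_k,t_{k+1})$ let $d(t):=d^k$ and $x(t):=x^k+(t-t_k)d^k$. On the same interval let $s_i(t):=1$ for $i\in\sigma_k$ and $s_i(t):=-1$ otherwise. Define

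$$M(t):=F'(x(t)),\qquad z(t):=x(t)-F(x(t)),\qquad w(t):=\Phi_P(x(t)).$$

Let $v,u,e$ be as in Lemma 3.2, so that $v=(I-M(t))d$. Condition (i) holds with $\ell=\bar\alpha$ and $t'=t_k$, because $\sigma_k$ is admissible.

Let $g(t)$ equal $-M(t)d(t)$ on $\sigma_k$ and $-d(t)$ on $\bar\sigma_k$. By (3), $g(t_k)=w(t_k)$. Since $2w=x+F(x)-|z|$, we have almost everywhere

$$u=(I+M(t))d+2g,\qquad w'=-g-\tfrac12e. \tag{9}$$

Put $r:=\|w(0)\|$; we may assume $r>0$. On $[t_k,t_{k+1}]$, inequality (4) gives $\|w'\|\le\sqrt2\|d^k\|\le3\kappa\|w(t_k)\|$. As $12\kappa T\le\varepsilon<1$, induction over the steps shows that on $[0,2T]$

$$\|w(t)\|\le(1+\varepsilon)r,\qquad\|w'\|\le6\kappa r,\qquad\|d\|\le4\kappa r,\qquad\|v\|\le8\kappa r. \tag{10}$$

Hence, with $M:=M(0)$, we have on $[0,T]$

$$\|(M(t)-M)d\|\le16\kappa^2r^2\Lambda T\le\varepsilon r,\qquad \|g(t)-w(0)\|\le6\kappa rT+16\kappa^2r^2\Lambda\bar\alpha\le\varepsilon r .$$

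Thus $v$ differs from $(I-M)d$ by at most $\varepsilon r$, and $u$ differs from $(I+M)d+2w(0)$ by at most $3\varepsilon r$. The seminorms $[\cdot]_j$ vanish on constants, so Lemma 2.1 (a) yields

$$[v]_j\le(1-1/\kappa)^{1/2}[u]_j+4\varepsilon r .$$

This implies $[v]_j^2\le(1-1/\kappa)[u]_j^2+8\varepsilon r[v]_j$. So (ii) holds with $\delta=64\kappa\varepsilon r^2$. Lemma 3.2 with $R=8\kappa r$ now gives

$$\frac1T\int_0^T\|e\|^2dt\le\frac{5888+5632}{37^3}\,r^2\le\frac{r^2}4 .$$

Integrating the second equation in (9), we obtain $\|w(T)\|\le(1-T+\varepsilon T+T/4)r$.

Let $k$ be the first index with $t_k\ge T$. Then $t_k\le T+\bar\alpha$, and (10) gives

$$\|w(t_k)\|\le(1-0.7\,T)r\le e^{-t_k/2}r .$$

For $t\le t_k$, (10) also gives $\|w(t)\|\le2e^{-t/2}r$. The only property of the starting point used above was $r\le\|\Phi_P(x^0)\|$. We can therefore restart the argument at $x^k$, and the estimate follows by induction. Convergence of the iterates follows from (2). $\square$

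A full-step test of the kind used in [7] restores the fast local convergence, and no gradient step is required.

**Corollary 3.3** *Let $F\in\mathcal F(\kappa,\Lambda)$. Choose $\alpha_k=1$ if $\|\Phi_P(x^k+d^k)\|\le\frac14\|\Phi_P(x^k)\|$, and $\alpha_k=\bar\alpha$ otherwise. Then*

$$\|\Phi_P(x^k)\|\le2e^{-\bar\alpha k/2}\|\Phi_P(x^0)\|\qquad\text{for all }k.$$

*Eventually $\alpha_k=1$, and $x^k\to x^*$ Q-quadratically. If $F$ is affine, $x^*$ is reached in finitely many steps.*

**Proof.** By Theorem 3.1, a run of $m\ge0$ damped steps followed by a full step multiplies the residual by at most $\frac12e^{-m\bar\alpha/2}\le e^{-(m+1)\bar\alpha/2}$. In particular, the theorem applies again to the next run. This proves the estimate, and hence $x^k\to x^*$.

If $\sigma$ is admissible at a point $x$ close to $x^*$, then $g^\sigma(x^*)=0$. Taylor's formula and Lemma 2.1 (b) then give $\|x+d^\sigma(x)-x^*\|\le\kappa\Lambda\|x-x^*\|^2$. The remaining statements follow from (2) and the Lipschitz continuity of $\Phi_P$. $\square$

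Monotonicity cannot be replaced by the $P$-property. The following example is modelled on the cyclic examples in [4].

**Example 3.1** Let $F(x)=Mx+(1,1,1)^T$, where $M$ is the circulant $P$-matrix with first column $(1,\frac{11}4,\frac14)^T$. Given $\alpha\in(0,1]$, put $\theta:=1-\alpha$ and $x^0:=-(\theta^2,\theta,1)^T/(1+\theta+\theta^2)$. Then $x^0-F(x^0)$ is a positive multiple of $(7+4\theta,\,-3-7\theta,\,-4+3\theta)^T$. So $\sigma_0=\{1\}$ and $x^0+d^0=(-1,0,0)^T$. The point $x^0+\alpha d^0$ is a cyclic permutation of $x^0$. Hence every constant stepsize produces a cycle of length three.

## 4 Sharpness of the Stepsize Bound

We now show that the order of the bound in Theorem 3.1 cannot be improved.

**Theorem 4.1** *Let $\kappa\ge2^{17}$ and $(\kappa/2^{17})^{-\kappa/3}\le\alpha\le1$. There is a map $F(x)=Mx+q$ in $\mathcal F(\kappa,0)$, with $M$ orthogonal of order*

$$n=4\lfloor\log_2(1/\alpha)\rfloor+16,$$

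*for which the Damped Newton-min Method with $\alpha_k\equiv\alpha$ has a nonconstant periodic orbit. No tie $x_i=F_i(x)$ occurs on this orbit, and the orbit attracts a nonempty open set of starting points.*

We first prescribe the orbit and then fit a problem to it. This approach to cycles has been used for first-order methods, see [15]. Part of the construction doubles a frequency repeatedly by taking absolute values, as in the sawtooth functions of [21]. Here the doubling must be exact for the discrete iteration, and it must be closed into a self-sustaining loop.

### 4.1 Reduction to Scalar Signals

Throughout this section, put

$$J:=\lfloor\log_2(1/\alpha)\rfloor,\qquad h:=2^J,\qquad \rho^2:=\frac{\kappa-1}{\kappa+1},$$

so that $\frac12<\alpha h\le1$. A *signal* is a real sequence of period $4h$. The *input* of a signal $z$ is the signal $y$ defined by

$$z(k+1)=(1-\alpha)z(k)+\alpha y(k). \tag{11}$$

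Conversely, every signal $y$ is the input of exactly one signal $z$.

With a signal $f$ we associate the quadratic form

$$\langle f\rangle(\lambda):=\Big(\sum_{k=0}^{4h-1}\lambda_kf(k)\Big)^2\qquad\text{on}\quad\Big\{\lambda\in\mathbb R^{4h}\ \Big|\ \sum_k\lambda_k=0\Big\}.$$

Adding a constant to $f$ does not change $\langle f\rangle$, and $\langle f\rangle+\langle g\rangle=\frac12\langle f+g\rangle+\frac12\langle f-g\rangle$. We write $\succeq$ for the pointwise order of quadratic forms.

If $z$ has no zeros, its *output* is $u:=\operatorname{sgn}(z)\,y$, and its *gain* is the form

$$\Gamma(z):=\rho^2\langle u\rangle-\langle y\rangle .$$

Note that $\Gamma(cz)=c^2\Gamma(z)$ for $c>0$.

**Lemma 4.2** *Let $z_1,\dots,z_m$ be signals without zeros, not all constant, with $\sum_i\Gamma(z_i)\succeq0$. Then there is a problem of dimension $2m$ with all the other properties stated in Theorem 4.1.*

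**Proof.** Collect the signals, inputs and outputs at time $k$ in vectors $z^k,y^k,u^k\in\mathbb R^m$. Put $\xi^k:=(u^k+y^k)/2$ and $\eta^k:=(u^k-y^k)/2$. Then

$$\eta^k_i=0\ \text{ if }z^k_i>0,\qquad \xi^k_i=0\ \text{ if }z_i^k<0. \tag{12}$$

Let $X^k:=(\xi^k,\eta^k)\in\mathbb R^{2m}$, and let $S$ be the symmetric orthogonal matrix which exchanges the two blocks. Consider the subspace $\mathcal L:=\{\sum\lambda_kX^k\mid\sum\lambda_k=0\}$.

For $X\in\mathcal L$, let $u$ and $y$ be the corresponding combinations of the $u^k$ and $y^k$. The hypothesis says that $\|y\|^2\le\rho^2\|u\|^2$. Hence

$$X^TSX=\tfrac12(\|u\|^2-\|y\|^2)\ge\frac1{2\kappa}(\|u\|^2+\|y\|^2)=\|X\|^2/\kappa .$$

Choose an orthonormal basis $\{p_l\}$ of $\mathcal L$ which diagonalizes the form $X^TSX$. Then $Sp_l=\cos\phi_l\,p_l+\sin\phi_l\,p_l'$, where $\cos\phi_l\ge1/\kappa$ and, if $\sin\phi_l\neq0$, $p_l'$ is a unit vector orthogonal to $\mathcal L$. Since $S$ is orthogonal, these vectors $p_l'$ are mutually orthogonal.

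Let $M$ be the rotation by $\phi_l$ in each plane spanned by $p_l$ and $p_l'$, and the identity on the orthogonal complement of these planes. Then $M$ is orthogonal, its symmetric part has eigenvalues at least $1/\kappa$, and $M=S$ on $\mathcal L$. With $q:=SX^0-MX^0$ we obtain $F(X^k)=(\eta^k,\xi^k)$ for all $k$.

Let $\{x^k\}$ be the periodic solution of $x^{k+1}=(1-\alpha)x^k+\alpha X^k$. Since $F$ is affine and $X^k-F(X^k)=(y^k,-y^k)$, uniqueness in (11) gives

$$x^k-F(x^k)=(z^k,-z^k).$$

Thus the sequence is nonconstant, and there are no ties. By (12), $F(X^k)$ vanishes on the admissible set $\sigma_k$ and $X^k$ vanishes on $\bar\sigma_k$. Therefore $x^k+d^k=X^k$, so $\{x^k\}$ is an orbit of the method.

Near $x^k$ the iteration is the contraction $x\mapsto(1-\alpha)x+\alpha X^k$. Hence the orbit attracts a neighbourhood of $x^0$. $\square$

### 4.2 Construction of the Signals

For $0\le j\le J$, let $(a,b,c,d)_j$ be the signal of period $4\cdot2^j$ which takes these four values on four consecutive *cells* of $2^j$ indices, starting at $k=0$. Define

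$$R_j:=(1,-1,1,-1)_j,\qquad R_{j+1}:=(1,1,-1,-1)_j,\qquad Q_j:=(1,-1,-1,1)_j .$$

The two definitions of the square waves $R_j$ are consistent, and $R_0(k)=(-1)^k$. Put

$$\Pi_j:=\langle R_j\rangle+\langle R_{j+1}\rangle+\langle Q_j\rangle .$$

The first lemma converts slow oscillations into fast ones with little loss.

**Lemma 4.3** *There are $2J$ signals without zeros whose total gain $G$ satisfies*

$$\Pi_J+G\succeq\frac{\rho^{2J}}{64}\langle R_0\rangle .$$

**Proof.** For $J=0$ there is nothing to prove. Let $1\le j\le J$ and $\tau:=(1-\alpha)^{2^{j-1}}$. Then $0<1-\tau\le2^{j-J-1}\le\frac12$.

For $\beta>0$, let $z$ be the signal with input $y:=(1,\beta,-1,-\beta)_j$. A shift by two cells changes the sign of $y$, and hence that of $z$. Let $k_0:=2^{j-1}$ and $k_1:=k_0+2^{j+1}$ be the midpoints of the first and third cell. Solving (11) from $k_0$ to $k_1$ and using $z(k_1)=-z(k_0)$, we find

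$$(1+\tau^4)z(k_0)=(1-\tau)\big(1-\tau^3-\beta\tau(1+\tau)\big).$$

This vanishes for

$$\beta^*:=(1-\tau)\Big(1+\frac1{\tau+\tau^2}\Big)\le\frac73\,2^{j-J-1}.$$

For $\beta=\beta^*$, the signal is positive strictly between $k_0$ and $k_1$. Indeed, its input is positive until the third cell begins, and from there $z$ decreases strictly to $z(k_1)=0$.

Fix $\beta=\beta_j>0$ slightly below $\beta^*$. Then $z>0$ for $k_0\le k<k_1$, and $z<0$ on the other half of the period. Let $\tilde z$ be $z$ delayed by one cell, with input $\tilde y=(-\beta,1,\beta,-1)_j$. The two outputs are

$$u=(-1,1,\beta,\beta)_{j-1},\qquad\tilde u=(\beta,\beta,-1,1)_{j-1}.$$

Hence

$$u+\tilde u=\beta-R_{j-1},\qquad u-\tilde u=-Q_{j-1}-\beta R_j,\qquad \langle y\rangle+\langle\tilde y\rangle=\frac{1+\beta^2}2\big(\langle R_{j+1}\rangle+\langle Q_j\rangle\big).$$

For $G_j:=\frac2{1+\beta^2}(\Gamma(z)+\Gamma(\tilde z))$ we therefore have

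$$\Pi_j+G_j=\langle R_j\rangle+\frac{\rho^2}{1+\beta^2}\big(\langle R_{j-1}\rangle+\langle Q_{j-1}+\beta R_j\rangle\big).$$

The form $a^2+(b+\beta a)^2$ has determinant one and trace $2+\beta^2\le2\cosh\beta$. So it is at least $e^{-\beta}(a^2+b^2)$. It follows that

$$\Pi_j+G_j\succeq\gamma_j\Pi_{j-1},\qquad\gamma_j:=\rho^2e^{-\beta_j-\beta_j^2}.$$

After rescaling the signals, $G:=\sum_{j=1}^J\big(\prod_{l>j}\gamma_l\big)G_j$ is their total gain, and $\Pi_J+G\succeq\gamma_1\cdots\gamma_J\,\Pi_0$. Finally, $\sum_j(\beta_j+\beta_j^2)\le\frac73+\frac{49}{27}<\ln64$ and $\Pi_0\succeq\langle R_0\rangle$. $\square$

The second lemma closes the loop. A signal which changes sign at every step converts the fastest oscillation into a slow one. Combining this with a large excursion away from zero gives an amplification of order $\kappa$.

**Lemma 4.4** *There are eight nonconstant signals without zeros whose total gain $G'$ satisfies*

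$$G'\succeq\frac\kappa{500}\Pi_J-4\langle R_0\rangle .$$

**Proof.** Number the four cells of length $h$ by $0,\dots,3$, and let $b_0,\dots,b_3$ be their indicator signals. Let $c_m:=\sum_k\lambda_kb_m(k)$, with indices modulo four, and put $B:=\sum_mc_m^2$. Since $\sum_mc_m=0$, we have $\Pi_J=4B$.

Let $\theta:=(1-\alpha)^h\le e^{-1/2}$ and

$$f=(f_0,f_1,f_2,0)_J:=\big(2+\theta,\ 1-\theta^2,\ -\theta(1+2\theta),\ 0\big)_J .$$

At the first indices of the four cells, the signal with input $f$ takes the values

$$0,\qquad(1-\theta)(2+\theta),\qquad(1-\theta)(1+2\theta),\qquad0 .$$

Replace the first of these values by $\nu^2$ and the last by $-\nu$, where $\nu>0$ is small. Let $E$ be the signal with these four values whose input $\tilde f$ is constant on each cell. Then $\tilde f\to f$ as $\nu\to0$.

On each cell, $E$ is a convex combination of its values at the start of that cell and at the start of the next. The weight of the former is positive and independent of $\nu$; note that $h=1$ if $\alpha=1$. Put $A:=\kappa/70$. For small $\nu$ we thus have $E>0$ on cells $0,1,2$, and $-\alpha<AE<0$ on cell 3.

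Consider the following two signals and their inputs:

$$z^\pm:=AE+\frac\alpha2(1\pm R_0),\qquad y^\pm=A\tilde f+\frac\alpha2\mp\Big(1-\frac\alpha2\Big)R_0 .$$

Both signals are positive on cells $0,1,2$, and $\operatorname{sgn}z^\pm=\pm R_0$ on cell 3. Their outputs therefore satisfy

$$\tfrac12(u^++u^-)=A\tilde f\,(1-b_3)-b_3+\frac\alpha2 .$$

By the parallelogram identity,

$$\tfrac12\big(\Gamma(z^+)+\Gamma(z^-)\big)\succeq\rho^2\langle A\tilde f(1-b_3)-b_3\rangle-A^2\langle\tilde f\rangle-\langle R_0\rangle. \tag{13}$$

Our eight signals are $z^\pm/\sqrt2$, delayed by zero, one, two and three cells. We sum (13) over these delays, which leave $\langle R_0\rangle$ unchanged. The other terms are quadratic forms in $c_0,\dots,c_3$. Replacing $\tilde f$ by $f$ in them causes an error of at most $o(1)B$ as $\nu\to0$.

Write $L_m:=f_0c_m+f_1c_{m+1}+f_2c_{m+2}$. Since $f(1-b_3)=f$, we obtain

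$$G'+4\langle R_0\rangle\succeq-2\rho^2A\sum_mL_mc_{m+3}-(1-\rho^2)A^2\sum_mL_m^2-o(1)B .$$

Because $f_0+f_2=2f_1$,

$$\sum_mL_mc_{m+3}=f_1\Big(2\sum_mc_mc_{m+1}+\sum_mc_mc_{m+2}\Big)=f_1\Big(\big(\textstyle\sum_mc_m\big)^2-B\Big)=-(1-\theta^2)B .$$

Furthermore, $\sum_mL_m^2\le(|f_0|+|f_1|+|f_2|)^2B=(3+2\theta+\theta^2)^2B\le21B$. We also have $2\rho^2(1-\theta^2)\ge\frac65$ and $1-\rho^2\le2/\kappa$. Therefore

$$G'+4\langle R_0\rangle\succeq\Big(\frac65A-\frac{42}\kappa A^2-o(1)\Big)B=\Big(\frac{3\kappa}{1400}-o(1)\Big)\Pi_J .$$

Since $3/1400>1/500$, the assertion holds for small $\nu$. $\square$

**Proof of Theorem 4.1.** The assumption on $\alpha$ gives

$$J\le\frac{\kappa}{3\ln2}\ln(\kappa/2^{17})\le\frac{\kappa-1}2\ln(\kappa/2^{17}).$$

Hence $\rho^{-2J}\le e^{2J/(\kappa-1)}\le\kappa/2^{17}$. Multiply the signals of Lemma 4.3 by $16\rho^{-J}$ and adjoin those of Lemma 4.4. The total gain of these $2J+8$ signals is

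$$256\rho^{-2J}G+G'\succeq\Big(\frac\kappa{500}-256\rho^{-2J}\Big)\Pi_J\succeq\Big(\frac\kappa{500}-\frac\kappa{512}\Big)\Pi_J\succeq0 .$$

Lemma 4.2 completes the proof. $\square$

Theorems 3.1 and 4.1 together prove (1).

## 5 Comparison of the Search Directions

### 5.1 The Pang-Qi Direction

One might hope that $\Psi_F$ is merely the wrong merit function for the Pang-Qi direction. The next result shows that no smooth merit function works with subexponential constants.

**Corollary 5.1** *For every $\kappa\ge2^{17}$ there is a map in $\mathcal F(\kappa,0)$, of dimension $n=O(\kappa\log\kappa)$, with the following property. Suppose that $V:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, that $c>0$, and that*

$$\nabla V(x)^Td\le-c\|d\|^2$$

*for the Pang-Qi direction $d$ at every point $x$ without ties. Then*

$$L/c\ \ge\ 2(\kappa/2^{17})^{\kappa/3}\ \ge\ 2^{n/4-3}.$$

**Proof.** Apply Theorem 4.1 with $\alpha=(\kappa/2^{17})^{-\kappa/3}$. Along the orbit,

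$$V(x^{k+1})\le V(x^k)-\alpha(c-L\alpha/2)\|d^k\|^2 .$$

Summing over a period gives $L/c\ge2/\alpha$. Moreover, $1/\alpha\ge2^{(n-16)/4}$. $\square$

### 5.2 The Fischer-Qi Direction

For $(a,b)\ne0$, put $r:=\sqrt{a^2+b^2}$, $p:=1-a/r$ and $p':=1-b/r$. At the origin, choose any $p,p'$ with $(1-p)^2+(1-p')^2\le1$. In both cases

$$p,p'\in[0,2],\qquad p+p'\ge2-\sqrt2,\qquad\varphi_F(a,b)=-pa-p'b .$$

Evaluate these coefficients at $(x_i,F_i(x))$, and let $\Theta$ be diagonal with entries $\theta_i:=p_i'/(p_i+p_i')$. After a scaling of its rows, the Newton equation for $\Phi_F$ reads

$$(I-\Theta)(x+d)+\Theta(F(x)+F'(x)d)=0. \tag{14}$$

Its solution $d_F$ is the Fischer-Qi direction, and $\nabla\Psi_F(x)^Td_F=-2\Psi_F(x)$. The following routine estimate is included for comparison.

**Proposition 5.2** *If $F\in\mathcal F(\kappa,0)$ and $0<\alpha\le1/(216\kappa^2)$, then $\Psi_F(x+\alpha d_F)\le(1-\alpha)\Psi_F(x)$ for all $x$.*

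**Proof.** The function $\frac12\varphi_F^2$ is continuously differentiable. Away from the origin, its Hessian has norm at most $(1+\sqrt2)^2+(1+\sqrt2)<9$. So $\nabla\Psi_F$ is Lipschitz with constant 18, and for every $d$

$$\Psi_F(x+\alpha d)\le\Psi_F(x)+\alpha\nabla\Psi_F(x)^Td+9\alpha^2\|d\|^2. \tag{15}$$

By Lemma 2.1 (b), $\|d_F\|\le2\kappa\|\Phi_F(x)\|/(2-\sqrt2)$. Hence $\|d_F\|^2\le24\kappa^2\Psi_F(x)$, and the assertion follows. $\square$

### 5.3 Determinantal Active Sets

The Fischer-Qi direction is an average of the reduced directions (3). Identities of this type are known for least squares problems [3] and for block Newton methods with symmetric positive definite matrices [17]. In our setting, the Fischer weights also control the second moment of the reduced directions by the residual.

**Theorem 5.3** *Let $M:=F'(x)$ be a $P$-matrix, and put*

$$\pi(\sigma):=\frac{\det M_{\sigma\sigma}\,\prod_{i\in\sigma}\theta_i\,\prod_{i\notin\sigma}(1-\theta_i)}{\det(I-\Theta+\Theta M)} .$$

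*(a) $\pi$ is a probability distribution, and $d_F=\sum_\sigma\pi(\sigma)d^\sigma(x)$.*

*(b) If $F\in\mathcal F(\kappa,0)$, $\sigma$ is drawn from $\pi$, and $0<\alpha\le1/(1440\kappa^3)$, then*

$$\mathbb E\,\Psi_F(x+\alpha d^\sigma(x))\le(1-\alpha)\Psi_F(x).$$

**Proof.** (a) Row $i$ of the augmented matrix of (14) is a convex combination of the two possible rows $i$ of (3), with weights $\theta_i$ and $1-\theta_i$. The matrix of (3) has determinant $\det M_{\sigma\sigma}>0$. Both claims follow by expanding the numerator and the denominator in Cramer's rule multilinearly in the rows.

(b) Let $i\notin\sigma$ and $m:=\det M_{\sigma\cup i,\sigma\cup i}/\det M_{\sigma\sigma}$. Take $h$ supported on $\sigma\cup\{i\}$ with $h_i=1$ and $(Mh)_\sigma=0$. Then $m=(Mh)_i=h^TMh$, so $\|h\|^2/\kappa\le m\le\|h\|$. This gives $1/\kappa\le m\le\kappa$.

Given the other indices, $i$ belongs to the random set with probability $\theta_im/(\theta_im+1-\theta_i)$. Hence $\pi(i\in\sigma)\le\kappa\theta_i$ and $\pi(i\notin\sigma)\le\kappa(1-\theta_i)$.

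Next, $pa^2+p'b^2\le4\min\{a,b\}^2$. To see this, assume by symmetry that $a\ge b$. If $a\le|b|$, then $|a|\le|b|$, and we use $p,p'\le2$. If $a>|b|$, we use $p=b^2/(r(r+a))\le b^2/(2a^2)$.

Together with the inequality $(2-\sqrt2)|\min\{a,b\}|\le|\varphi_F(a,b)|$ from [22, Lemma 3.1], these estimates give

$$\mathbb E\|g^\sigma(x)\|^2\le\kappa\sum_i\big((1-\theta_i)x_i^2+\theta_iF_i(x)^2\big)\le\frac{4\kappa}{(2-\sqrt2)^3}\|\Phi_F(x)\|^2\le40\kappa\Psi_F(x).$$

By (4), $\mathbb E\|d^\sigma(x)\|^2\le160\kappa^3\Psi_F(x)$. It remains to take expectations in (15) and use (a). $\square$

Reduced Newton systems are therefore compatible with polynomial stepsizes. This is a structural statement: we do not claim that sampling from $\pi$ is cheaper than solving (14).

## 6 Final Remarks

On strongly monotone linear problems with the normalization of Section 2, both directions compared in [7] converge globally with a constant stepsize that depends only on $\kappa$. For the Fischer-Qi direction this stepsize can be taken polynomial in $1/\kappa$. For the Pang-Qi direction the best such stepsize is $\kappa^{-\Theta(\kappa)}$.

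These are worst-case results, and the constants have not been optimized. In particular, $\bar\alpha$ is not meant for practical use. Theorem 4.1 concerns constant stepsizes, and Corollary 5.1 concerns smooth merit functions. Neither excludes a polynomial bound for an adaptive or random stepsize rule based on the nonsmooth residual, and we do not know whether such a rule exists. We also leave open the best constant in the exponent of (1), and whether Lemma 3.2 has a dimension-free analogue for the matrix absolute value, as would be needed for semidefinite complementarity problems.
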